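# Uncertainty Quantification for Individual Forward Risks without an Event-Time Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic prediction reports the probability that an at-risk subject has an event within a given horizon. Confidence intervals for this probability usually rest on a model for the event time, and with static continuous covariates some such assumption is unavoidable. We show that it can be avoided when the covariates move. Throughout, subjects are independent and coverage is averaged over the covariates of a new subject in a bounded region.

For a known covariate law, intervals valid for every event mechanism can shrink at all confidence levels if and only if oscillating functions average out along the covariate path. For an unknown law, suppose that $d$ covariates form a uniformly elliptic Itô process with Itô volatility, and that a bound on its coefficients and densities is known. From $n$ subjects measured at $m$ equally spaced landmarks, we construct closed-form intervals with finite-sample coverage. Up to constants, their expected length is at most the error of an arbitrary pilot forecast plus $m^{-1/2}+n^{-\min(1/2,\,2/q)}$, with a logarithmic factor at $q=4$. Here $q=d$ if landmarks are pooled and $q=d+2$ otherwise. The added term cannot be improved at any law in the class whose risk and exit-type probabilities are bounded away from zero.

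**Keywords:** distribution-free inference, dynamic prediction, forward intensity, landmark analysis, uncertainty quantification

## 1. Introduction

Physicians and credit analysts act on individual risks, that is, on the probability that a subject with given current covariates has an event in the near future. They also need to know how far a reported risk may be from the truth. Sampling variability is only part of this discrepancy, because the model that produced the report may be wrong.

Dynamic risks are commonly estimated by joint models (Rizopoulos, 2012), landmark regressions (Zheng and Heagerty, 2005; van Houwelingen, 2007), or forward intensities (Duan et al., 2012). Wang, Ye and Tang (2026) recently gave the last approach an inferential theory. They pool a continuum of landmarks and obtain closed-form asymptotic intervals without modeling the covariate process. Their intervals rely on a log-linear intensity, and they leave models with nonparametric components open. Other recent work provides flexible point estimates (Sandqvist, 2026) or prediction sets for the event time itself (Carvisiglia et al., 2026; Wang, Levis, Yang and Han, 2026).

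There is a well-known obstacle to dropping the model altogether. With static, continuously distributed covariates and a noisy binary outcome, a distribution-free interval for the conditional probability cannot shrink as the sample grows (Vovk et al., 2005; Barber, 2020; Gupta et al., 2020). Lee and Barber (2021) show that knowing the covariate law does not help, and that shrinking intervals require an effective support of $o(n^2)$ points. Positive results for continuous covariates therefore restrict the regression function, for example by assuming that it is smooth (Robins and van der Vaart, 2006).

In this study, we show that moving covariates can remove the obstacle, under the same notion of coverage. Our first result characterizes the covariate laws that, when known, admit shrinking intervals valid for every event mechanism. Under continuous monitoring, it suffices that the covariates at two distinct times have a joint density. We then treat an unknown covariate law in a non-Markov class of elliptic Itô processes with known bounds. We construct finite-sample intervals around any pilot forecast and prove a matching lower bound on their length. With at most three continuously monitored covariates, pooled landmarks and a root-$n$ accurate pilot, the length has the parametric order $n^{-1/2}$, and coverage persists if the pilot is wrong.

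Our analysis draws on several existing ideas. Estimating a pilot's squared error from pairs of subjects follows Robins and van der Vaart (2006) and Lee and Barber (2021), and the latter also convert this estimate into an interval by Markov's inequality. The regularizing effect of integration along paths is familiar in kinetic theory (Golse et al., 1988) and stochastic analysis (Davie, 2007; Catellier and Gubinelli, 2016). We use the Itô–Tanaka device of Flandoli et al. (2010). In statistics, path observations are known to improve the estimation of smooth targets (Castellana and Leadbetter, 1986; Dalalyan and Reiß, 2007; Mou, 2025). What is new here is that the covariate path also controls the bias, for every event mechanism, and that the resulting interval length is sharp.

Section 2 defines the target and explains the main idea. Section 3 presents the characterization, the intervals and their optimality. Section 4 discusses limitations, and Appendix A contains the proofs.

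## 2. The Forward Risk

### 2.1 Data and Target

A subject has a càdlàg covariate process $Z(t)\in\mathbb R^d$, an event time $T$, and a time $C$ of exit for other reasons. Put $X=T\wedge C$ and $\Delta=\mathbf 1\{T\le C\}$. We do not assume that $T$ and $C$ are conditionally independent. Fix a horizon $\tau>0$.

Landmarks lie in $(0,1]$. Let $\ell$ be the uniform distribution on $\{1/m,2/m,\dots,1\}$, or on $(0,1]$ when $m=\infty$. A finite $m$ is taken to be a power of four, so that the partitions below are nested. We treat two choices of the state $V(t)$ and the region of interest $\mathcal V$ together:

- *Pooled:* $V(t)=Z(t)$, $\mathcal V=[0,1)^d$ and $q=d$.
- *Landmark-specific:* $V(t)=(t,Z(t))$, $\mathcal V=(0,1]\times[0,1)^d$ and $q=d+2$.

The reference probability $dv$ on $\mathcal V$ is Lebesgue measure in the first case and $\ell\otimes$Lebesgue in the second. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(dv)$. Covariates may leave the region, and functions on $\mathcal V$ are extended by zero.

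We follow $n\ge2$ independent and identically distributed subjects until $X\wedge(1+\tau)$. For Borel $A\subset\mathcal V$, define the observable measures

$$
\begin{aligned}
\mu_i(A)&=\int \mathbf 1\{t<X_i,\ V_i(t)\in A\}\,\ell(dt),\\
\nu_i(A)&=\Delta_i\int \mathbf 1\{X_i-\tau\le t<X_i,\ V_i(t)\in A\}\,\ell(dt).
\end{aligned}\tag{1}
$$

Let $\mu=E\mu_1$, $\nu=E\nu_1$ and $p=\mu(\mathcal V)$. We consider only laws with $p>0$. The *forward risk* is $f=d\nu/d\mu$, the probability that an at-risk subject in a given state has the event within $\tau$ time units. Whenever the predictive probability $F_t(\tau)$ of Wang, Ye and Tang (2026) is a function of $V(t)$, as it is in their model, it equals $f(V(t))$.

Let $V^*\sim\mu/p$ be independent of the data. Following Barber (2020), a possibly randomized interval $\hat J(v)$ is *valid* over a class of laws if every $P$ in the class satisfies

$$
P\{f(V^*)\in\hat J(V^*)\}\ge1-\alpha. \tag{2}
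$$

We write $|\hat J|$ for the length of $\hat J(V^*)$.

With a known administrative censoring time $\tilde C$, one may discard from (1) the landmarks after $\tilde C-\tau$. Our upper bounds hold for the resulting target, because they use only that the integrals run over subintervals of $(0,X)$.

### 2.2 Why Moving Covariates Help

For a function $\phi$ on $\mathcal V$, let

$$
I_r(\phi)=\int_{(0,r]}\mathbf 1\{t<X\}\,\phi(V(t))\,\ell(dt).
$$

However the event depends on the history, the landmarks at which it counts form an interval. Hence

$$
\Big|\int\phi f\,d\mu\Big|=\Big|E\int\phi\,d\nu_1\Big|\le 2E\sup_r|I_r(\phi)|. \tag{3}
$$

If $\phi$ oscillates rapidly and the covariates move through its oscillations, the right side is small. No event mechanism can then put much variation of $f\mu$ at fine scales. Such undetectable fine-scale variation is what drives the static impossibility results.

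## 3. Methodology

### 3.1 From Error Bounds to Intervals

All our intervals have the same form. Let $g:\mathcal V\to[0,1]$ be a measurable pilot forecast, and let $\hat R\ge0$ be a statistic designed to bound $\int|f-g|\,d\mu$. With $\delta=\alpha/3$, set

$$
\hat p=\Big\{\frac1n\sum_{i=1}^n\mu_i(\mathcal V)-\frac1{2\sqrt{n\delta}}\Big\}_+,\qquad
\hat J(v)=\Big[g(v)-\frac{\hat R}{\delta\hat p},\ g(v)+\frac{\hat R}{\delta\hat p}\Big]\cap[0,1]. \tag{4}
$$

We take $\hat J=[0,1]$ if $\hat p=0$.

For $j\ge0$, put $\epsilon_j=\max(4^{-j},1/m)$. A *level-$j$ cell* is a dyadic cube of side $2^{-j}$ in the pooled case. In the landmark-specific case, it is the product of an interval $((k-1)\epsilon_j,k\epsilon_j]$ and such a cube. Let $k_j$ be the number of cells, each of which has reference measure $1/k_j$, and define

$$
A_j=\sum_{i=0}^jk_i\epsilon_i,\qquad D_j=\sum_{i=0}^jk_i\epsilon_i^2 .
$$

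Let $H_j$ consist of the functions that are affine in $z$, and constant in $t$, on each level-$j$ cell. Put $H_{-1}=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto $H_j$. For a finite measure $\zeta$, the function $\Pi_j\zeta\in H_j$ is defined by $\langle\Pi_j\zeta,\phi\rangle=\int\phi\,d\zeta$ for $\phi\in H_j$.

### 3.2 When Intervals Can Shrink

Suppose first that the law $Q$ of $\{Z(t):0\le t\le1\}$ is known. Let $\xi(A)=\int\mathbf 1\{V(t)\in A\}\ell(dt)$ for $A\subset\mathcal V$, let $\bar\xi=E\xi$, and assume $\bar\xi(\mathcal V)>0$. We call $Q$ *averaging* if

$$
\int_{(r,1]}\phi_k(V(t))\,\ell(dt)\to0\quad\text{in probability}
$$

for every $r\in[0,1)$ and every sequence with $|\phi_k|\le1$ that tends to zero weakly in $L^2(\bar\xi)$.

Let $\mathcal P(Q)$ contain all laws of $(Z,X,\Delta)$ with $Z\sim Q$. Let $P_0$ be the member in which $T$ and $C$ are independent exponential variables with rate $1/2$, independent of $Z$. This is the log-linear forward intensity model with intercepts only.

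**Theorem 1**

*(a) If $Q$ is averaging, then for every $\alpha\in(0,1)$ there are intervals, valid over $\mathcal P(Q)$ for every $n$, such that $E|\hat J|\to0$. The convergence is uniform over $\{P\in\mathcal P(Q):p\ge p_0\}$ for each $p_0>0$.*

*(b) If $Q$ is not averaging, there is $c>0$ such that, for all $n$ and all $\alpha\le c/4$, every interval valid over $\mathcal P(Q)$ satisfies $P_0(|\hat J|\ge c)\ge c/2$.*

*(c) If $m=\infty$ and $(Z(s),Z(t))$ has a Lebesgue density on $\mathbb R^{2d}$ for almost every $(s,t)$, then $Q$ is averaging.*

A static coordinate with a density destroys averaging, as $\phi_k=\sin(kz_1)$ shows. In contrast, part (c) covers even the straight lines $Z(t)=\theta_1+\theta_2t$, provided that $(\theta_1,\theta_2)$ has a density. The event time may then depend on $(\theta_1,\theta_2)$ in an arbitrary measurable way.

### 3.3 An Averaging Inequality

We now let the covariate law be unknown. For $B\ge1$, let $\mathcal P_B$ contain the laws for which $(Z,X)$ can be realized on a filtered space, with $X$ a stopping time, so that the following conditions hold on $[0,1]$.

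(A1) Before $X$, we have $dZ=b\,dt+\sigma\,dW$ for a multivariate Brownian motion $W$. The matrix $a=\sigma\sigma^\top$ has eigenvalues in $[B^{-1},B]$ and satisfies $da=\tilde b\,dt+\tilde\sigma\,dW$. All coefficients are progressively measurable, and $b,\tilde b,\tilde\sigma$ have Euclidean norms at most $B$.

(A2) For each $t$, the measure $P\{t<X,\ Z(t)\in\cdot\}$ has a Lebesgue density on $\mathbb R^d$ bounded by $B$.

The coefficients may depend on the entire past, on treatments and on latent variables. We require no Markov property, stationarity or lower bound on the density, and the exit time need not have an intensity. A simple example is a Brownian motion plus a bounded random slope and an independent intercept with bounded density, with any stopping time as $X$.

**Theorem 2** *There is a constant $\kappa$, depending only on $d$ and $B$, such that under (A1)–(A2), for every $j\ge0$ and every $\phi\in L^2(dv)$ orthogonal to $H_{j-1}$,*

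$$
E\sup_r I_r(\phi)^2\le\kappa^2\epsilon_j\|\phi\|^2 .
$$

This inequality will bound both the bias and the variance of our statistic. From now on, $\mu$ and $\nu$ also denote their densities with respect to $dv$, which are at most $B$ under (A2).

### 3.4 Interval Estimation for Forward Risks

Fix any pilot $g$. If it is fitted on independent subjects, we condition on them. Let $j$ be the largest integer with $4^j\le\min(m,n,n^{4/q})$, and compute

$$
\eta_i=\Pi_j\nu_i-g\,\Pi_j\mu_i,\qquad
\hat U=\frac{\|\sum_i\eta_i\|^2-\sum_i\|\eta_i\|^2}{n(n-1)} .
$$

Thus $\hat U$ measures whether different subjects who pass through the same cell have residuals of the same sign. Define

$$
s_n^2=\frac{16\kappa^2\sqrt{(d+1)D_j}}{n},\qquad
\hat R=\big(2\hat U_++8s_n^2/\delta\big)^{1/2}+4\kappa\sqrt{\epsilon_j}. \tag{5}
$$

No resampling is needed. The relevant rate is

$$
\rho_{n,m}=m^{-1/2}+\begin{cases}n^{-1/2},&q\le3,\\ n^{-1/2}(\log n)^{1/4},&q=4,\\ n^{-2/q},&q\ge5.\end{cases}
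$$

**Theorem 3** *For every pilot $g$ and every $P\in\mathcal P_B$, the statistic (5) satisfies $P\{\int|f-g|\,d\mu\le\hat R\}\ge1-\delta$. The interval (4) is valid over $\mathcal P_B$, and for a constant $c$ depending only on $\alpha,d,B$,*

$$
E|\hat J|\le\frac cp\big\{\|(f-g)\mu\|+\rho_{n,m}\big\}.
$$

The first assertion also bounds the error $|\nu(A)-\int_Ag\,d\mu|$ in the expected number of events, simultaneously over all Borel subgroups $A$.

The pilot may be a forward intensity fit or the output of any learning algorithm. One pilot makes the intervals shrink for all event mechanisms at once as $n,m\to\infty$. Using $n$ further subjects, let $\hat\mu$ and $\hat\nu$ be the averages of $\Pi_{j'}\mu_i$ and $\Pi_{j'}\nu_i$, where $j'$ is the largest integer with $4^{j'}\le\min(m,n,n^{2/q})$. Let $g$ be $\hat\nu/\hat\mu$ clipped to $[0,1]$, with $g=0$ where $\hat\mu=0$.

**Corollary 4** *With this pilot, the interval is valid over $\mathcal P_B$, and every $P\in\mathcal P_B$ satisfies $E|\hat J|\le c\,p^{-1}(m^{-1/2}+e_n)$ with $c=c(\alpha,d,B)$. Here $e_n=n^{-1/2}$ for $q=1$, $e_n=(\log n/n)^{1/2}$ for $q=2$, and $e_n=n^{-1/q}$ for $q\ge3$.*

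### 3.5 Optimality

The term $\rho_{n,m}$ is necessary at each nondegenerate law in the class, even if the law of $(Z,X)$ is known.

**Theorem 5** *Let $c_0,\gamma>0$, and let $P\in\mathcal P_B$ satisfy*

$$
p\ge c_0,\qquad f\ge c_0,\qquad c_0\le P(\Delta=1\mid Z,X)\le1-c_0 .
$$

*There is $c>0$, depending only on $c_0,\gamma,d,B$, with the following property. Every interval valid over the laws that share the $(Z,X)$-marginal of $P$ satisfies*

$$
P\big(|\hat J|\ge c\,\rho_{n,m}\big)\ge1-2\alpha-\gamma .
$$

For $\alpha<1/2$, Theorems 3 and 5 therefore give the optimal order of length at such laws whenever the pilot is accurate to order $\rho_{n,m}$. The case $m=1$ recovers the static impossibility phenomenon. Each fourfold increase in the number of measurements halves the order of the length that remains as $n\to\infty$.

### 3.6 Working without Covariate Assumptions

Finally, we ask for validity over all laws of $(Z,X,\Delta)$. Let $\|\cdot\|_{\rm TV}$ denote the total mass of the variation of a signed measure.

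**Proposition 6**

*(a) For a fixed pilot $g$, the interval (4) with*

$$
\hat R=\Big\|\frac1n\sum_i(\nu_i-g\mu_i)\Big\|_{\rm TV}+\sqrt{\frac{2\log(1/\delta)}n}
$$

*is valid over all laws. If $q=1$, $m=\infty$ and $P\in\mathcal P_B$, then $E|\hat J|\le c\,p^{-1}(\int|f-g|\,d\mu+n^{-1/2})$ with $c=c(\alpha,d,B)$.*

*(b) Suppose $P_0\in\mathcal P_B$, and either $m<\infty$ or $q\ge3$. For every $n$, any interval valid over all laws satisfies $P_0\{|\hat J|\ge(1-e^{-\tau})/2\}\ge1-3\alpha$.*

For one continuously monitored marker, which may itself be a risk score, pooled inference thus needs no assumption for its validity. In the settings of part (b), some restriction is indispensable.

## 4. Discussion

Time-varying covariates are usually viewed as a complication in event prediction. Our results show that their movement can replace the model or smoothness assumption on which inference for individual risks normally depends.

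The guarantees have limits. Coverage in (2) is averaged over the state, whereas the model-based intervals of Wang, Ye and Tang (2026) are pointwise. The target conditions on $V(t)$, so it equals the risk given the full history only when that state is sufficient. Every coordinate of $Z$ must move, and (5) needs a known bound $B$. Its constants are conservative, and we have not studied their numerical performance.

Condition (A1) also describes rougher paths than those considered by Wang, Ye and Tang. Smooth paths are covered by Theorem 1 when their law is known, but we do not give sharp rates for them. Nor do we claim that the worst-case rate in Corollary 4 is optimal.

## Appendix A. Technical Proofs

Unless stated otherwise, $\lesssim$ hides constants depending only on $d$ and $B$.

### A.1 Proof of Theorem 1

The following lemma serves all our upper bounds.

**Lemma 7** *The interval (4) satisfies (2) if $P\{\int|f-g|\,d\mu>\hat R\}\le\delta$, or if $\hat R$ is a constant no smaller than $E\int|f-g|\,d\mu$. Moreover,*

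$$
E|\hat J|\le\frac{4E\hat R}{\delta p}+\frac{2}{p\sqrt{n\delta}} .
$$

**Proof** The average of the $\mu_i(\mathcal V)\in[0,1]$ has variance at most $1/(4n)$. Hence $P(\hat p>p)\le\delta$ and $E|\hat p-p|\le(n\delta)^{-1/2}$. In either case, Markov's inequality gives $P\{|f-g|(V^*)>\hat R/(\delta p)\}\le2\delta$, which proves (2). For the length, separate the event $\hat p<p/2$, whose probability is at most $2/(p\sqrt{n\delta})$. ∎

*Part (a).* Let $E_j$ be conditional expectation under $\bar\xi$ given the level-$j$ cells. Define

$$
b_j=\sup_{|\phi|\le1}E\sup_L\Big|\int_L(\phi-E_j\phi)(V(t))\,\ell(dt)\Big|,
$$

where $L$ ranges over intervals. For any sequence with $|\phi_j|\le1$, the functions $\phi_j-E_j\phi_j$ tend weakly to zero, because $E_jh\to h$ for every $h\in L^2(\bar\xi)$. Their integrals over $(r,1]$ therefore tend to zero in probability.

The convergence is uniform in $r$. For finite $m$ there are finitely many distinct integrals, and for $m=\infty$ they are 2-Lipschitz in $r$. Bounded convergence now gives $b_j\to0$.

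By duality, the densities of $\nu$ and $\mu$ with respect to $\bar\xi$ are each within $b_j$ of their cell averages in $L^1(\bar\xi)$. Replacing the cell masses by sample averages adds an expected error of at most

$$
\sum_{\text{cells }\mathsf c}\{\bar\xi(\mathsf c)/n\}^{1/2}\le(k_j/n)^{1/2}.
$$

On each cell $\mathsf c$, put $g=\sum_i\nu_i(\mathsf c)/\sum_i\mu_i(\mathsf c)$, with $0/0=0$. The estimated version of $\nu-g\mu$ then vanishes, so

$$
E\int|f-g|\,d\mu\le2\{b_j+(k_j/n)^{1/2}\}.
$$

Choose $j$ to minimize the right side, and take that minimum as $\hat R$. It depends only on $Q$ and $n$, and it tends to zero. Lemma 7 finishes the proof.

*A perturbation.* Suppose $c_0\le P(\Delta=1\mid Z,X)\le1-c_0$. For measurable $G(Z,X)\in[-1,1]$, let $P_G$ keep the law of $(Z,X)$ and add $c_0G$ to this conditional probability. Define

$$
\chi(A)=\int\mathbf 1\{X-\tau\le t<X,\ V(t)\in A\}\,\ell(dt),\qquad A\subset\mathcal V.
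$$

Under $P_G$, the measure $\mu$ and the law of $V^*$ are unchanged. The risk $f_G$ satisfies, as an identity of measures,

$$
(f_G-f)\mu=c_0E[G\chi]. \tag{6}
$$

*Part (b).* We perturb $P_0$, with $c_0=1/2$. There are $r$ and a weakly null sequence with $|\phi_k|\le1$ for which $E|\int_{(r,1]}\phi_k(V(t))\ell(dt)|$ is bounded away from zero. Put

$$
G_k=\int\phi_k\,d\chi=\Phi_k(X)-\Phi_k(X-\tau),\qquad \Phi_k(x)=\int_{t<x}\phi_k(V(t))\,\ell(dt).
$$

Suppose that $EG_k^2\to0$. Since $X$ is exponential and independent of $Z$, along a subsequence $\Phi_k(x)-\Phi_k(x-\tau)\to0$ in $L^2(Q)$ for almost every $x>0$. Telescoping gives $\Phi_k(x)\to0$ for almost every $x$. For $x'>1$ and $x>r$, the integral over $(r,1]$ differs from $\Phi_k(x')-\Phi_k(x)$ by at most $\ell((r,x))$. Letting $x\downarrow r$ gives a contradiction.

We may therefore assume $EG_k^2\ge4c>0$. By (6), $\int\phi_k(f_{G_k}-f)\,d\mu\ge2c$, so $\mu\{|f_{G_k}-f|\ge c\}\ge c$. Let $\mathcal E$ be the event that $\hat J(V^*)$ contains a point at distance at least $c$ from $f(V^*)$. Validity gives $P_{G_k}(\mathcal E)\ge c-\alpha$.

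The map $\phi\mapsto\int\phi\,d\chi$ is bounded from $L^2(\bar\xi)$ to $L^2(P_0)$, so $G_k\to0$ weakly. For fixed $n$, the likelihood ratios

$$
\prod_{i=1}^n\{1+(2\Delta_i-1)G_k(Z_i,X_i)\}
$$

are bounded and tend weakly to one, as is seen by testing against product functions. Hence $P_0(\mathcal E)\ge c-\alpha$. Validity at $P_0$ now yields $P_0(|\hat J|\ge c)\ge c-2\alpha\ge c/2$.

*Part (c).* The measure $E[\xi\otimes\xi]$ has a Lebesgue density. It gives no mass to pairs with a coordinate at which the density of $\bar\xi$ vanishes, so it is absolutely continuous with respect to $\bar\xi\otimes\bar\xi$. Therefore

$$
E\Big\{\int_{(r,1]}\phi_k(V(t))\,dt\Big\}^2=\iint\phi_k(v)\phi_k(v')h_r(v,v')\,\bar\xi(dv)\bar\xi(dv')
$$

for some integrable $h_r$. Approximating $h_r$ in $L^1$ by finite sums of bounded product functions shows that the right side tends to zero. ∎

### A.2 Proof of Theorem 2

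Write $\epsilon=\epsilon_j$. Regard $\phi$ as a function on $(0,1]\times\mathbb R^d$. It is constant in $t$ in the pooled case, and for finite $m$ we extend it constantly over each $((k-1)/m,k/m]$. In this proof, norms are those of $L^2(dt\,dz)$. This leaves $\|\phi\|$ unchanged.

*Step 1: Cancellation.* We claim that

$$
\Big|\iint\phi\,w\,dz\,\ell(dt)\Big|\lesssim\epsilon\|\phi\|\big(\|w\|+\|\partial_tw\|+\|\nabla^2w\|\big) \tag{7}
$$

whenever the right side is finite. Replacing $\ell(dt)$ by $dt$ changes the integral by at most $\|\phi\|\|\partial_tw\|/m$. For $j=0$, the Cauchy–Schwarz inequality then suffices.

For $j\ge1$, the function $\phi$ is orthogonal to affine functions of $z$ on each dyadic box of duration $4^{1-j}$ and side $2^{1-j}$. On such a box, project $w$ onto affine functions of $z$ and average over $t$. By the Poincaré inequalities, the $L^2$ error on the box is at most a constant times $4^{-j}$ times the local norms of $\partial_tw$ and $\nabla^2w$. Summing over boxes proves (7).

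*Step 2: A backward equation.* Let $\mathcal A$ be the set of real symmetric matrices with eigenvalues in $[B^{-1},B]$. Let $\mathcal U$ be the set of complex symmetric matrices at operator distance less than $1/(2B)$ from $\mathcal A$. For $a\in\mathcal U$ and $\omega\in\mathbb R^d$, the number $\theta=\omega^\top a\omega/2$ satisfies $\operatorname{Re}\theta\ge|\omega|^2/(4B)$ and $|\theta|\le B|\omega|^2$. Define $u$ through its Fourier transform in $z$:

$$
\hat u(t,\omega;a)=\int_{(t,1]}e^{-(r-t)\theta}\hat\phi(r,\omega)\,\ell(dr).
$$

For $\psi\in L^2$, put $\hat w(r,\omega)=\int_0^re^{-(r-t)\bar\theta}\hat\psi(t,\omega)\,dt$. Young's inequality and $\partial_r\hat w=\hat\psi-\bar\theta\hat w$ give $\|w\|+\|\partial_tw\|+\|\nabla^2w\|\lesssim\|\psi\|$. Since $\iint u\bar\psi\,dz\,dt=\iint\phi\bar w\,dz\,\ell(dt)$, inequality (7) implies $\|u\|\lesssim\epsilon\|\phi\|$.

Next, $d\hat u=\theta\hat u\,dt-\hat\phi\,d\ell$ and $\hat u(1)=0$. Integrating $d|\hat u|^2$ gives

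$$
2\operatorname{Re}\theta\int|\hat u|^2dt\le\int\big(2|\hat u||\hat\phi|+|\hat\phi|^2/m\big)\,d\ell .
$$

We also have $\int|\hat u|^2d\ell\le\int|\hat u|^2dt$. For finite $m$, this holds because $|\hat u|$ is nondecreasing on each $[k/m,(k+1)/m)$ and vanishes at $1$. Integrating over $\omega$, we obtain, uniformly in $a\in\mathcal U$,

$$
\|u\|^2\lesssim\epsilon^2\|\phi\|^2,\qquad\|\nabla u\|^2\lesssim\epsilon\|\phi\|^2. \tag{8}
$$

*Step 3: Itô's formula.* Truncate $\hat\phi$ to a ball in $\omega$. The bounds (8) persist with the original $\|\phi\|$ on the right. By (A2), $E\sup_rI_r(\psi)^2\le B\iint\psi^2\,dz\,d\ell$ for any $\psi(t,z)$, so it suffices to prove the theorem uniformly over truncations.

Now $u$ is smooth in $z$ and holomorphic in $a$. Between atoms of $\ell$, it is absolutely continuous in $t$ together with its derivatives in $(z,a)$. Let $\Psi(t,z)$ be the supremum over $a\in\mathcal A$ of the absolute values of $u$, $\nabla u$, and their first two derivatives in $a$. Cauchy's estimates give

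$$
\sup_{a\in\mathcal A}|u|^2\lesssim\int_{\mathcal U}|u|^2\,da,\qquad\Psi^2\lesssim\int_{\mathcal U}\big(|u|^2+|\nabla u|^2\big)\,da .
$$

Put $u_t=u(t,Z(t);a(t))$. By (A2) and (8),

$$
E\int_0^{X\wedge1}u_t^2\,dt\lesssim\epsilon^2\|\phi\|^2,\qquad E\int_0^{X\wedge1}\Psi(t,Z(t))^2\,dt\lesssim\epsilon\|\phi\|^2. \tag{9}
$$

The equation for $u$ reads $d_tu+\frac12\operatorname{tr}(a\nabla^2u)\,dt=-\phi\,d\ell$. It removes the only term in Itô's formula that has two derivatives in $z$. Consequently, for $t<X$,

$$
I_t+u_t-u_0=N_t,
$$

where $N$ is an Itô process whose drift and diffusion coefficients are $\lesssim\Psi(t,Z(t))$. Doob's inequality and (9) give $E\sup_{t<X}N_t^2\lesssim\epsilon\|\phi\|^2$.

*Step 4: The supremum.* Every half-open interval of length $\epsilon$ has $\ell$-measure at most $\epsilon$. Increments of $I$ over at most this length are therefore bounded by

$$
L=\Big(\epsilon\int\mathbf 1\{t<X\}\,\phi(t,Z(t))^2\,\ell(dt)\Big)^{1/2},\qquad EL^2\le B\epsilon\|\phi\|^2 .
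$$

This handles $r\le\epsilon$. For $\epsilon<r<X$, average the identity

$$
I_r=(I_r-I_s)+I_{s'}+N_s-N_{s'}-u_s+u_{s'}
$$

over $s\in[r-\epsilon,r]$ and $s'\in[0,\epsilon]$. This gives

$$
|I_r|\le2L+2\sup_{t<X}|N_t|+2\Big(\frac1\epsilon\int_0^{X\wedge1}u_t^2\,dt\Big)^{1/2}.
$$

Since $I_r=I_{X-}$ for $r\ge X$, squaring and applying (9) completes the proof. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

**Lemma 8** *Assume (A1)–(A2). Let $\zeta$ be any of $\mu_1,\nu_1,\chi$, and let $\Sigma$ be the second-moment operator of $\Pi_j\zeta$. Then $\|(I-\Pi_j)E\zeta\|\le2\kappa\sqrt{\epsilon_j}$, and*

$$
\|\Sigma\|_{\rm op}\le4\kappa^2,\qquad\operatorname{tr}\Sigma\le4\kappa^2(d+1)A_j,\qquad\|\Sigma\|_{\rm HS}\le4\kappa^2\sqrt{(d+1)D_j}.
$$

**Proof** As in (3), $|\int\phi\,d\zeta|\le2\sup_r|I_r(\phi)|$. Theorem 2 gives

$$
E\Big(\int\phi\,d\zeta\Big)^2\le4\kappa^2\epsilon_i\|\phi\|^2\qquad\text{for }\phi\perp H_{i-1}. \tag{10}
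$$

The first claim follows by duality with $i=j+1$. By the Courant–Fischer theorem, the decreasingly ordered eigenvalues of $\Sigma$ with index in $(\dim H_{i-1},\dim H_i]$ are at most $4\kappa^2\epsilon_i$. There are at most $(d+1)k_i$ of them, which gives the other claims. ∎

*Proof of Theorem 3.* Let $\bar\eta=E\eta_1$ and $x=\|\bar\eta\|$. Lemma 8 yields

$$
\|(f-g)\mu-\bar\eta\|\le4\kappa\sqrt{\epsilon_j}. \tag{11}
$$

The covariance operator $\Omega$ of $\eta_1$ is dominated by $2\Sigma_\nu+2g\Sigma_\mu g$, where $\Sigma_\nu$ and $\Sigma_\mu$ are the operators of Lemma 8 and $g$ acts by multiplication. Its operator and Hilbert–Schmidt norms are thus at most $ns_n^2$. The statistic $\hat U$ has mean $x^2$, and Hoeffding's decomposition gives

$$
\operatorname{Var}\hat U=\frac4n\langle\Omega\bar\eta,\bar\eta\rangle+\frac{2\|\Omega\|_{\rm HS}^2}{n(n-1)}\le4s_n^2x^2+4s_n^4 .
$$

By Chebyshev's inequality, with probability at least $1-\delta$,

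$$
x^2\le\hat U+\frac{2(s_nx+s_n^2)}{\sqrt\delta}\le\hat U+\frac{x^2}2+\frac{4s_n^2}\delta .
$$

On this event, (11) gives $\int|f-g|\,d\mu\le\|(f-g)\mu\|\le\hat R$. Validity follows from Lemma 7.

Since $E\hat U_+\le x^2+2s_nx+2s_n^2$, we have

$$
E\hat R\le c\{\|(f-g)\mu\|+s_n+\sqrt{\epsilon_j}\}.
$$

For the chosen level, $\epsilon_j\le4\max(m^{-1},n^{-1},n^{-4/q})$ and $D_j=\sum_{i\le j}2^{i(q-4)}$. This sum is $O(1)$ for $q\le3$, $O(\log n)$ for $q=4$, and $O(n^{2(q-4)/q})$ for $q\ge5$. Hence $s_n+\sqrt{\epsilon_j}\lesssim\rho_{n,m}$, and Lemma 7 bounds the length. ∎

*Proof of Corollary 4.* The pilot minimizes $|\hat\nu-g\hat\mu|$ pointwise over $[0,1]$. Comparing it with $f$ gives $|f-g|\mu\le2|\hat\nu-\nu|+2|\hat\mu-\mu|$. By Lemma 8,

$$
E\|(f-g)\mu\|^2\lesssim\epsilon_{j'}+\frac{A_{j'}}n=4^{-j'}+\frac1n\sum_{i\le j'}2^{i(q-2)}\lesssim\frac1m+e_n^2 .
$$

Now apply Theorem 3, noting that $\rho_{n,m}\lesssim m^{-1/2}+e_n$. ∎

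### A.4 Proof of Theorem 5

We use the mixture method of nonparametric testing (Ingster and Suslina, 2003), with perturbations that are bounded functionals of the path. Constants in this proof may also depend on $c_0$.

Call a level $j$ *admissible* if $\sum_{i\le j}\epsilon_iA_i\le3D_j$. Steps 1–4 prove the theorem with $\rho_{n,m}^2$ replaced by $\min(\epsilon_j,\sqrt{D_j}/n)$, for any admissible $j$.

*Step 1: The prior.* Let $\zeta\ge0$ be the function equal to $k_j\chi(\mathsf c)$ on each level-$j$ cell $\mathsf c$. It is an orthogonal projection of $\Pi_j\chi$. If a prime denotes an independent subject, Lemma 8 gives $E\|\zeta\|^2\lesssim A_j$ and $E\langle\zeta,\zeta'\rangle^2\lesssim D_j$. For $M\ge1$, put

$$
e=\frac{\zeta\,\mathbf 1\{\|\zeta\|^2\le MA_j\}}{\sqrt{MA_j}},\qquad\text{so that}\qquad\|e\|\le1,\quad E\langle e,e'\rangle^2\lesssim\frac{D_j}{A_j^2}. \tag{12}
$$

Let $\Gamma$ be a standard Gaussian vector in $H_j$, and let $N$ be an independent standard normal variable. For $\vartheta\in(0,1/2]$, define

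$$
Y=\sqrt\vartheta\,\langle\Gamma,e\rangle+\sqrt{1-\vartheta\|e\|^2}\,N,\qquad G=E(\operatorname{sign}Y\mid\Gamma,Z,X).
$$

Our prior is the law of $P_G$ induced by $\Gamma$. Put $s_*^2=\vartheta D_j/A_j$.

Let $K:L^2(P)\to L^2(dv)$ be the adjoint of $\phi\mapsto\int\phi\,d\chi$. By (6), $|f_G-f|\ge c_0|KG|/B$ almost everywhere under $\mu$. We split $G=G_1+G_2$, where $G_1=(2\vartheta/\pi)^{1/2}\langle\Gamma,e\rangle$.

*Step 2: The linear part is large at most states.* Let $n_i$ be the number of level-$i$ cells visited at landmarks before $X$. Then

$$
En_i\lesssim1/\epsilon_i. \tag{13}
$$

This is immediate if $\epsilon_i=1/m$. Otherwise, divide time into $4^i$ equal intervals. On each of them the path meets at most $(2+2^i\operatorname{osc}Z)^d$ cubes, where $\operatorname{osc}Z$ is the oscillation there of the path before $X$. The Burkholder–Davis–Gundy inequality bounds the expectation of this number by a constant.

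Consider the joint measure $\mathbb M=P\otimes\chi$ of a subject and a state $v$. Its mass is at most one, and its $v$-marginal has a density $\bar\chi\ge\nu\ge c_0\mu$. Let $\mathsf c_i(v)$ be the level-$i$ cell containing $v$. By (13),

$$
\mathbb M\{\chi(\mathsf c_i(v))<\epsilon_i/M\}\le\epsilon_iEn_i/M\lesssim1/M. \tag{14}
$$

Define $\psi_v=\sum_{i\le j}k_i\epsilon_i\mathbf 1_{\mathsf c_i(v)}$. Admissibility gives $\|\psi_v\|^2\le2\sum_{i\le j}\epsilon_iA_i\le6D_j$. Also,

$$
\langle\zeta,\psi_v\rangle=\sum_{i\le j}k_i\epsilon_i\,\chi(\mathsf c_i(v)).
$$

Give level $i$ the weight $k_i\epsilon_i^2/D_j$. By (14) and Markov's inequality, outside a set of $\mathbb M$-measure $O(1/M)$, the levels with $\chi(\mathsf c_i(v))\ge\epsilon_i/M$ carry at least half the weight and $\|\zeta\|^2\le MA_j$. Outside that set,

$$
\langle e,\psi_v\rangle\ge\frac{D_j}{2M^{3/2}\sqrt{A_j}} . \tag{15}
$$

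For all $v$ outside a set of $\mu$-measure $O(1/M)$, we have $\bar\chi(v)\ge1/M$, and (15) has conditional $\mathbb M$-probability at least $1/2$ given $v$. Put $\bar e(v)=\bar\chi(v)E_{\mathbb M}(e\mid v)$. Since $\langle e,\psi_v\rangle\ge0$ always, these $v$ satisfy

$$
\|\bar e(v)\|^2\ge\frac{\langle\bar e(v),\psi_v\rangle^2}{6D_j}\ge\frac{D_j}{96M^5A_j}.
$$

Now $KG_1(v)=(2\vartheta/\pi)^{1/2}\langle\Gamma,\bar e(v)\rangle$ is Gaussian. Hence, for $\beta>0$,

$$
\Pr\{|KG_1(V^*)|\le2\beta s_*\}\lesssim M^{-1}+M^{5/2}\beta. \tag{16}
$$

*Step 3: The remainder is small.* For standard jointly normal variables with correlation $y$, we have $E(\operatorname{sign}Y\operatorname{sign}Y')=(2/\pi)\arcsin y$ and $E(Y'\operatorname{sign}Y)=(2/\pi)^{1/2}y$. Thus the covariance operator $\Omega_2$ of the random element $G_2\in L^2(P)$ has kernel

$$
\frac2\pi(\arcsin y-y),\qquad y=\vartheta\langle e,e'\rangle .
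$$

Since $|\arcsin y-y|\le|y|^3$, (12) gives $\operatorname{tr}\Omega_2\le\vartheta^3$ and $\|\Omega_2\|_{\rm HS}\lesssim\vartheta^3\sqrt{D_j}/A_j$.

Lemma 8 gives $\|K^*\Pi_jK\|_{\rm HS}=\|\Pi_jKK^*\Pi_j\|_{\rm HS}\lesssim\sqrt{D_j}$. By (10), $\|(I-\Pi_j)K\|_{\rm op}^2\lesssim\epsilon_j\le D_j/A_j$. Therefore

$$
E\|KG_2\|^2\le\|K^*\Pi_jK\|_{\rm HS}\|\Omega_2\|_{\rm HS}+\|(I-\Pi_j)K\|_{\rm op}^2\operatorname{tr}\Omega_2\lesssim\vartheta^2s_*^2 .
$$

The density of $V^*$ is at most $B/c_0$. Combining Chebyshev's inequality with (16), we get

$$
\Pr\{|f_G-f|(V^*)<c_0\beta s_*/B\}\lesssim M^{-1}+M^{5/2}\beta+\vartheta^2/\beta^2. \tag{17}
$$

*Step 4: The mixture is close to the original law.* Under the mixture, $\Delta_i$ can be generated by adding $c_0\operatorname{sign}Y_i$ to its original conditional probability. The $Y_i$ share $\Gamma$ and have independent $N_i$. Given all $(Z_i,X_i)$, they are jointly Gaussian with covariance $I+\Xi$, where $\Xi$ has zero diagonal and $\Xi_{il}=\vartheta\langle e_i,e_l\rangle$ otherwise. Replacing this covariance by $I$ produces a sample from $P$.

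The eigenvalues of $\Xi$ are at least $-1/2$, and $x-\log(1+x)\le x^2$ on that range. The Kullback–Leibler divergence of $N(0,I+\Xi)$ from $N(0,I)$ is therefore at most $\|\Xi\|_{\rm HS}^2/2$. By Pinsker's inequality and (12), the total variation distance between the two laws of the data is at most

$$
\tfrac12E\|\Xi\|_{\rm HS}\lesssim n\vartheta\sqrt{D_j}/A_j. \tag{18}
$$

Take $\vartheta=\vartheta_0\min\{1,A_j/(n\sqrt{D_j})\}$. Choose $M$, then $\beta$, then $\vartheta_0$, so that the bounds (17) and (18) are each at most $\gamma/2$.

By validity under each $P_G$, with mixture probability at least $1-\alpha-\gamma/2$ the interval contains a point at distance at least $c_0\beta s_*/B$ from $f(V^*)$. This event is determined by the interval and $V^*$, so its $P$-probability is at least $1-\alpha-\gamma$. Validity at $P$ gives

$$
P(|\hat J|\ge c_0\beta s_*/B)\ge1-2\alpha-\gamma,\qquad s_*^2\ge\vartheta_0\min(\epsilon_j,\sqrt{D_j}/n).
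$$

*Step 5: Choice of the level.* There are three cases.

- The level $j=0$ is admissible and gives $\min(\epsilon_0,\sqrt{D_0}/n)=1/n$.
- If $m<\infty$, then $D_j\to\infty$ and $A_i/(k_i\epsilon_i)\to(1-2^{-d})^{-1}\le2$. All sufficiently large levels are admissible and give $1/m$.
- If $q\ge4$, then $k_i\epsilon_i$ at least doubles with $i$, so every level is admissible. Moreover, $\epsilon_j\ge4^{-j}$ and $D_j\ge\sum_{i\le j}2^{i(q-4)}$. For $q=4$, the largest $j$ with $4^j\le\sqrt n$ gives at least a constant times $\sqrt{\log n}/n$. For $q\ge5$, the largest $j$ with $4^j\le n^{4/q}$ gives at least a constant times $n^{-4/q}$.

The largest of these quantities is at least a constant times $\rho_{n,m}^2$. ∎

### A.5 Proof of Proposition 6

*Part (a).* By Jensen's inequality, the total variation term has mean at least $\int|f-g|\,d\mu$. Changing one subject changes it by at most $2/n$. McDiarmid's inequality and Lemma 7 give validity.

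If $q=1$ and $m=\infty$, then $A_j\le2$ for all $j$. By Lemma 8 and monotone convergence, $\Pi_j\mu_1$ and $\Pi_j\nu_1$ converge almost surely in $L^2(dv)$, and the limits have expected squared norms $\lesssim1$. The limits are densities of $\mu_1$ and $\nu_1$, since they give every cell the correct mass. The total variation term therefore has mean at most $\int|f-g|\,d\mu+O(n^{-1/2})$, and Lemma 7 bounds the length.

*Part (b).* We adapt the resampling argument of Vovk et al. (2005) and Barber (2020). By (13), the level-$j$ cells charged by $\mu_1$ have expected total reference measure $\lesssim1/(k_j\epsilon_j)$. This tends to zero in the stated cases, so $\mu_1$ is almost surely carried by a $dv$-null set. Since $\mu$ has a density, an independent $\mu_2$ almost surely gives that set no mass. Thus the measures of different subjects are mutually singular.

Draw a pool of $N$ subjects from $P_0$, and let $P^N$ be its empirical law. If $\Delta_i=0$, the risk under $P^N$ vanishes $\mu_i$-almost everywhere. Validity under $P^N$ implies

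$$
\frac1N\sum_{i=1}^N(1-\Delta_i)\int P^N\{0\notin\hat J(v)\}\,\mu_i(dv)\le\frac\alpha N\sum_{i=1}^N\mu_i(\mathcal V).
$$

Take expectations and let $N\to\infty$. With probability tending to one, the index $i$ and the $n$ resampled indices are distinct. Under $P_0$, the indicator $\Delta_i$ is a fair coin independent of $\mu_i$. It follows that $P_0\{0\notin\hat J(V^*)\}\le2\alpha$. The interval also contains $f=(1-e^{-\tau})/2$ with probability at least $1-\alpha$, which proves the claim. ∎
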